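# Box Bisection: The Achievable Error Guarantees of Anytime Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Box Bisection (B2), an anytime algorithm for finding an $\epsilon$-best arm among $N$ arms. The budget $T$ is unknown and may be far smaller than $N$. Without knowing $\epsilon\le1$ or the number $N_{\epsilon/2}$ of $\epsilon/2$-best arms, B2 errs with probability at most

$$10\exp\left\{-\frac{c\,T\epsilon^2}{\lambda N/N_{\epsilon/2}+\ln^2(e+\min\{T\epsilon^2,N\})}\right\},\qquad \lambda\le\ln^2\!\big(e+\min\{N_{\epsilon/2},1/\epsilon\}\big).$$

This multiplies the exponent obtained for Box Thirding by at least order $N_{\epsilon/2}/\ln^2(e+N_{\epsilon/2})$, and it improves the corresponding bound for Sequential Halving. Our main result determines, up to a universal constant in the budget, exactly which collections of such guarantees one algorithm can provide simultaneously. Each guarantee defines a rectangle and a selection cost. The required budget is the area of the union of the rectangles plus the largest selection cost. With suitable weights, B2 attains every feasible collection.

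## 1 Introduction

In Best Arm Identification (BAI), a learner samples $N$ unknown reward distributions and recommends one whose mean should be close to the largest. An *anytime* algorithm keeps a recommendation $a_T$ ready after every number $T$ of pulls. When $T$ is too small to examine every arm, success depends on how many good arms there are, and the learner does not know this number.

Hwang and Park [10] proposed Box Thirding (B3) for this setting. Their main theorem, in the form given by their error decomposition (see Remark 4.9), is

$$\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le\exp\{-\Omega(\min\{N_{\epsilon/2},\epsilon^2\}\,T/N)\}.\tag{1}$$

This bound has no logarithmic loss. However, for $\epsilon\le1$ it gains nothing from additional good arms, and its exponent stays bounded when $T=\mathcal O(N)$. The bounds of Zhao et al. [14] do gain from additional good arms, but they lose several logarithmic factors.

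Removing the unnecessary factors is not a single minimax problem. An algorithm that is not told $\epsilon$ makes many promises at once, and pulls spent on one promise may be useless for another. We therefore ask which *families* of promises are compatible.

To answer this, we attach to every family an explicit cost $\Gamma$, defined in Section 4.1. Every algorithm needs a budget of order $\Gamma$, even if it knows its budget and the rewards are Gaussian. The B2 algorithm of Section 3 needs only a budget of order $\Gamma$, is anytime, and handles all sub-Gaussian rewards.

As in [10], the analysis separates non-inclusion of good arms from misidentification among the retained arms. These two costs combine differently. Screening costs at different scales add up, whereas a single selection procedure serves all promises for the price of the hardest one. Section 4.2 states this characterization and derives the improvement of (1). It also shows that, for a given number $m$ of good arms, not knowing $\epsilon$ costs a factor that grows logarithmically at first and never exceeds order $\sqrt{N/m}$.

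## 2 Preliminaries

### 2.1 Setup and Notations

There are $N\ge2$ arms. Each pull of arm $i$ gives an independent reward $X$ with $\mathbb E e^{s(X-\mu_i)}\le e^{s^2/2}$ for all real $s$. We write $\mu_1\ge\dots\ge\mu_N$, an order hidden from the algorithm, and set $N_\epsilon=|\{i:\mu_1-\mu_i<\epsilon\}|$. Algorithms may be randomized.

We measure the recommendation against the $m$-th best mean. This covers the criterion in (1), because

$$\{\mu_1-\mu_{a_T}>\epsilon\}\subset\{\mu_m-\mu_{a_T}>\epsilon/2\}\qquad\text{for }m=N_{\epsilon/2}.\tag{2}$$

We write $a\wedge b=\min\{a,b\}$. In our results, the constants $c,C>0$ and those hidden in $\mathcal O,\Omega,\Theta$ are universal.

### 2.2 Related Work

#### 2.2.1 Limits for finding a good arm

Roy Chaudhuri and Kalyanakrishnan [13] showed that returning an arm within $\epsilon$ of $\mu_m$ with probability $1-\delta$ takes order $(N/m)\epsilon^{-2}\ln(1/\delta)$ pulls at least.

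For an infinite reservoir of Bernoulli arms, with the quantile and the accuracy held fixed, Gong and Sellke [6] found the optimal error to be $\exp\{-(c_*+o(1))T/\ln^2T\}$ for an explicit $c_*$. Their work builds on Grossman and Moshkovitz [7]. Their algorithm is given $T$ and the accuracy, and the asymptotic rate does not show the dependence on the fraction of good arms.

Lower bounds that combine several scales appear in [2, 3]. Zhu and Nowak [16] study trade-offs for cumulative regret with an unknown number of best arms. We know of no earlier characterization of the simultaneously achievable $\epsilon$-error guarantees.

#### 2.2.2 Algorithms in the fixed-budget setting

**Sequential Halving (SH)** [11] repeatedly discards the empirically worse half of the arms. For $\epsilon<1$, Zhao et al. [14] proved that it satisfies

$$\mathbb P(\mu_m-\mu_{a_T}>\epsilon)\le\log_2N\cdot\exp\left\{-cm\left(\frac{T\epsilon^2}{4N\log_2^2(2m)\log_2N}-\ln(4e)\right)\right\}.\tag{3}$$

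For $m=1$, the logarithms can be removed by a geometric schedule of the kind used in Median Elimination [5]; see [10, 14].

**Elimination with fresh arms**, due to de Heide et al. [4], has error at most $2\ln T\exp\{-cp\Delta^2T/\ln T\}$. This assumes that a fraction $p$ of the arms is optimal and that all others are at least $\Delta$ worse. We make no gap assumption.

#### 2.2.3 Strategies for the anytime and data-poor settings

Doubling makes a fixed-budget method anytime. Bracketing runs it on random subsets of several sizes, as in BUCB [12] and BSH [14]. The bound for BSH depends on the whole sequence of gaps and is stated up to polylogarithmic factors. The general reduction from fixed confidence in [1] loses a logarithm of the budget in the exponent.

## 3 The Box Bisection Algorithm

B2 works with *boxes*, which are lists of arms. An arm may occur several times in a box, and each occurrence is sampled separately. The *value* of a box is the average of the true means of its entries. B2 builds one box of each dyadic size, chooses one of them, and bisects it down to a single arm.

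### 3.1 Box Operations and Main Algorithm

An epoch has a nominal budget $n$ and levels $i=0,\dots,I$, where $I=\lceil\log_2(n\wedge N)\rceil$. It takes weights $w_i\ge0$ with $\sum_iw_i\le1$. The *default weights* are

$$w_i=\frac15\left(\frac1{I+1}+\frac1{(i+1)^2}+\frac1{(I-i+1)^2}\right).$$

The sample sizes and penalties are

$$t_i=1+\Big\lfloor\sum_{j=i}^I(3/2)^{j-i}\,w_jn2^{-j}\Big\rfloor,\qquad \mathrm{pen}_i=4(i+1)\sqrt{2^i/n}.$$

Every empirical mean below uses only the fresh pulls made for that comparison. Ties are broken by a fixed rule.

**Algorithm 1: EPOCH$(n,w)$**

1. **SCREEN.** Repeat a uniformly random permutation of the arms periodically, and let $F_i$ be its first $2^{i+1}$ terms. Set $B_{I+1}=F_I$. For $i=I,\dots,0$:
   - concatenate $B_{i+1}$ and $F_i$ into a list $P_i$ of $2^{i+2}$ entries;
   - pull each entry of $P_i$ exactly $t_i$ times;
   - let $B_i$ consist of the $2^i$ entries with the largest empirical means.
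2. **CHOOSE.** For $i=0,\dots,I$, pull each entry of $B_i$ exactly $\lceil n/((i+1)^22^i)\rceil$ times, and let $\hat b_i$ be the average of all these rewards. Let $\hat\imath$ maximize $\hat b_i-\mathrm{pen}_i$.
3. **BISECT.** Start from $B_{\hat\imath}$. While the current box has $2^r>1$ entries, pull each entry $\lceil n/(\hat\imath\,2^r)\rceil$ times. Keep the first or the second half of the list, whichever has the larger pooled empirical mean.
4. Return the remaining arm.

We have $2^I<2n$ and $\sum_i2^it_i\le2^{I+1}+4n\le8n$. The three operations therefore use at most $32n$, $6n$ and $5n$ pulls. We pad each epoch to exactly $43n$ pulls.

**Algorithm 2: Box Bisection (B2).** Run EPOCH with $n=1,2,4,\dots$, using weights fixed in advance for each epoch. At any time, recommend the output of the last completed epoch, or an arbitrary arm if there is none.

### 3.2 Justification of the Box Bisection Algorithm

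SCREEN combines the geometric schedule of [5] with the injection of fresh arms from [4]. We follow its progress through the average of the best few means in a list, a quantity related to the aggregate regret of [15].

To fail with probability about $e^{-k}$, an algorithm should retain about $k$ good arms, if that many exist. The useful box thus has size about $k$. Bisecting it takes about $\log_2k$ comparisons of pooled means.

The difficulty is that the algorithm must serve all $k$ at once. CHOOSE does so because estimating the value of a large box is statistically no harder than estimating one mean. It resembles the comparison of brackets by lower confidence bounds in [12]. Here the penalty is large enough that an oversized box wins only if its value also pays for the extra bisection rounds.

## 4 Theoretical Analysis

We first define the cost of a family of guarantees and state the main results. We then bound the two sources of error, each from above and from below. All proofs are in Appendix B.

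### 4.1 Targets and Their Cost

**Definition 4.1 (Target).** A *target* is a triple $d=(m,\epsilon,k)$ with $m\in\{1,\dots,N\}$, $\epsilon>0$ and $k\ge6$. An algorithm *meets* $d$ at budget $T$ if

$$\mathbb P(\mu_m-\mu_{a_T}>\epsilon)\le e^{-k}$$

on every instance. It *weakly meets* $d$ if this holds on every unit-variance Gaussian instance with $\mu_1=\dots=\mu_m$.

Our lower bounds assume only the weak notion. They therefore apply to any bound on $\mathbb P(\mu_1-\mu_{a_T}>\epsilon)$ that holds whenever $N_{\epsilon/2}\ge m$. Requiring a unique best arm makes no difference, since at fixed $T$ the law of $a_T$ is continuous in the Gaussian means.

**Definition 4.2 (Cost).** The *width*, *height* and *selection cost* of $d=(m,\epsilon,k)$ are

$$W(d)=N\min\Big\{1,\frac km\Big\},\qquad H(d)=\max\Big\{1,\frac{\max\{1,k/m\}}{\epsilon^2}\Big\},\qquad S(d)=\frac{kL_k^2}{\epsilon^2},$$

where $L_k=\log_2(4(k\wedge N))$. For any family $\mathcal D$ of targets, put

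$$A(\mathcal D)=\operatorname{area}\Big(\bigcup_{d\in\mathcal D}(0,W(d)]\times(0,H(d)]\Big),\qquad \Gamma(\mathcal D)=A(\mathcal D)+\sup_{d\in\mathcal D}S(d),$$

with $\Gamma(\emptyset)=0$.

The width represents the number of arms to examine, and the height the number of pulls per arm. Note that

$$W(d)H(d)=\max\{W(d),\,kN/(m\epsilon^2)\}.\tag{4}$$

### 4.2 Main Result

**Theorem 4.3.** *There is a universal constant $C$ such that the following statements hold for every $N$.*

*(a) Assign to each target a deadline $\tau(d)\in(0,\infty]$, and suppose that*

$$\Gamma(\{d:\tau(d)\le T\})\le T\qquad\text{for all }T>0.$$

*Then there are weights for which B2 satisfies, on every instance and for every $d=(m,\epsilon,k)$,*

$$\mathbb P\big(\mu_m-\mu_{a_T}>\epsilon\ \text{ for some }T\ge C\tau(d)\big)\le e^{-k}.$$

*(b) Let $\mathcal D$ be a family of targets with $m\le N/2$. If some algorithm, which may know $T$ and $\mathcal D$, weakly meets all of them at budget $T\ge1$, then $\Gamma(\mathcal D)\le CT$.*

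In particular, the least budget at which one algorithm meets such a family is $\Theta(\Gamma(\mathcal D))$. For the upper bound, take $\tau=\Gamma(\mathcal D)$ on $\mathcal D$ and $\tau=\infty$ elsewhere.

The default weights give an explicit bound with no tuning.

**Theorem 4.4.** *For every instance, every $T\ge1$, every $m$ and every $\epsilon>0$, B2 with the default weights satisfies $\mathbb P(\mu_m-\mu_{a_T}>\epsilon)\le10\exp\{-cE_T(m,\epsilon)\}$, where*

$$E_T(m,\epsilon)=\min\left\{\frac{Tm(\epsilon\wedge1)^2}{\lambda N},\ \frac{T\epsilon^2}{\ln^2(e+(T\epsilon^2\wedge N))}\right\},$$

$$\lambda=\min\Big\{\ln\big(e(T\wedge N)\big),\ \ln^2\big(e+\min\{m,1/\epsilon,T\epsilon^2\}\big)\Big\}.$$

*The same bound, with $m=N_{\epsilon/2}$, holds for $\mathbb P(\mu_1-\mu_{a_T}>\epsilon)$.*

Theorem 4.3 has the following consequences.

**Corollary 4.5 (Completeness of B2).** *For every anytime algorithm $\pi$ there is one choice of weights with the following property. Whenever $\pi$ meets a target with $m\le N/2$ at all budgets $T\ge T_0$, B2 meets it at all budgets $T\ge CT_0$.*

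**Corollary 4.6 ($(\epsilon,\delta)$-Sample Complexity).** *Let $m\le N/2$, $\epsilon\le1$ and $\delta\le e^{-6}$. The least budget at which $(m,\epsilon,\ln(1/\delta))$ can be met is*

$$\Theta\left(\frac{\ln(1/\delta)}{\epsilon^2}\Big(\frac Nm+\ln^2\min\{\ln(1/\delta),N\}\Big)\right).$$

*One anytime algorithm, given $\epsilon$ but neither $m$ nor $\delta$, attains this order for all $m$ and $\delta$.*

**Corollary 4.7 (Price of an Unknown Accuracy).** *Fix $m\le N/2$ and $T$. Let $\mathcal D$ consist of all $d=(m,\epsilon,k)$ with $\epsilon\le1$ and $\Gamma(\{d\})\le T$, so that each can be met separately at budget $\mathcal O(T)$. If $\mathcal D$ is nonempty, the least budget at which one algorithm meets all of $\mathcal D$ is*

$$\Theta\left(T\cdot\min\left\{\sqrt{N/m},\ \ln\big(e\,m\min\{1,T/N\}\big)\right\}\right).$$

**Remark 4.8.** For $\epsilon\le1$ and $m=N_{\epsilon/2}$, the error exponents have the following orders.

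| Method | Exponent | Conditions |
|---|---|---|
| B3, bound (1) | $T\epsilon^2/N$ | anytime, data-poor |
| SH, bound (3) | $\dfrac{T\epsilon^2}{(N/m)\ln^2(2m)\ln N}$ | known $T\gtrsim N\epsilon^{-2}\ln^2(2m)\ln N$ |
| B2 | $\dfrac{T\epsilon^2}{\lambda N/m+\ln^2(e+(T\epsilon^2\wedge N))}$ | anytime, every $T$ |

Since $x/\ln^2(e+x)$ is increasing, the exponent of B2 is $\Omega(T\epsilon^2m/(N\ln^2(e+m)))$. It thus gains a factor $m/\ln^2(e+m)$ over (1) and a factor $\ln N$ over (3), at least. For $\epsilon>1$ we still have $E_T(m,\epsilon)=\Omega(\min\{m,\epsilon^2\}T/N)$.

For $m\le N/2$ and $\epsilon\le1$, Corollary 4.6 bounds any worst-case exponent $k\ge6$ by a constant times the last row with $\lambda=1$. To see this, treat $k\ge\sqrt{T\epsilon^2}$ and $k<\sqrt{T\epsilon^2}$ separately. The default weights are therefore optimal up to constants when $m=\mathcal O(1)$, when $m=\Theta(N)$, and when $\epsilon=\Theta(1)$. By Corollary 4.7, no single algorithm achieves a constant $\lambda$ everywhere.

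**Remark 4.9.** Theorem 4.3 of [10] is displayed with a maximum in place of the minimum in (1). The decomposition used there, and the restatement in its appendix, give the minimum. The version with the maximum cannot hold for any algorithm. Take $N$ large, $m=N/2$ and $T=N/4$. That version would give an exponent $\Omega(N)$ for every $\epsilon$. The two-valued instances in the proof of Proposition 4.11(i) are data-poor and contradict this as $\epsilon\to0$.

### 4.3 Non-Inclusion of Good Arms in the Boxes

Let $b_i$ be the value of $B_i$. We say that the weights of an epoch *cover* $d$ if some level $j\le I$ satisfies $2^j\ge W(d)$ and $w_jn2^{-j}\ge H(d)$.

**Proposition 4.10.** *Suppose the weights cover $d=(m,\epsilon,k)$, and let $h=\lfloor\log_2(k\wedge m)\rfloor$. Then $h\le I$ and*

$$\mathbb P(b_h<\mu_m-110\epsilon)\le5e^{-k/4}.$$

*Moreover, if $A(\mathcal D)\le n/4$, then one choice of weights covers all of $\mathcal D$.*

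The area is also necessary. Part (i) below is essentially the bound of [13]. Part (ii) shows that different accuracies cannot share their screening costs.

**Proposition 4.11.** *Suppose an algorithm weakly meets every target of $\mathcal D$ at budget $T$.*

*(i) Every $d\in\mathcal D$ with $m\le N/2$ satisfies $W(d)H(d)\le96T$.*

*(ii) If every target of $\mathcal D$ has $\epsilon<1$, $k\le m/4$ and $m\le N/8$, then $A(\mathcal D)\le384T$.*

### 4.4 Misidentification Within the Boxes

CHOOSE and BISECT do not depend on the weights or on any target. They nevertheless satisfy the following bound for every $k$.

**Proposition 4.12.** *Condition on any outcome of SCREEN, and let $k\ge6$. With probability at least $1-5e^{-k}$, the output $a$ of the epoch satisfies*

$$\mu_a\ge b_h-10L_k\sqrt{k/n}\qquad\text{for all }h\le I\text{ with }2^h\le k.$$

Knowing the target does not reduce this cost by more than a constant factor.

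**Proposition 4.13.** *If an algorithm weakly meets a target $d$ with $m\le N/2$ at budget $T$, then $S(d)\le10^4\,T$.*

The proof lets an arm's rewards decline with the logarithm of its pull count, an idea of Gong and Sellke [6]. Our change of measure gives a bound that is uniform in $N$, $T$, $\epsilon$ and $k$, as Theorem 4.3 requires.

## 5 Conclusion

We have characterized, up to a constant factor in the budget, the error guarantees that can be stated in terms of the budget, the accuracy and the number of good arms. B2 attains every feasible family, and its default version improves both (1) and (3).

The lower bounds concern $m\le N/2$ and error probabilities at most $e^{-6}$. The constants are large, and we make no claim about empirical performance. The guarantees are worst-case for given $m$ and $\epsilon$, so bounds that use all the gaps, such as those in [14], can be better on particular instances. Extending the characterization to such bounds is left for future work.

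## References

[1] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. ICML, 2026. arXiv:2602.03972.

[2] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.

[3] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[4] R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. NeurIPS, 2021. arXiv:2103.12452.

[5] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[6] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

[7] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. FOCS, 2016.

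[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[9] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[10] S. Hwang and J. Park. Box Thirding: Anytime best arm identification under insufficient sampling. arXiv:2602.18186, 2026.

[11] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[12] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020. arXiv:1906.06594.

[13] A. Roy Chaudhuri and S. Kalyanakrishnan. PAC identification of a bandit arm relative to a reward quantile. AAAI, 2017.

[14] Y. Zhao, C. J. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023. arXiv:2210.16913.

[15] Y. Zhou, X. Chen and J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. ICML, 2014.

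[16] Y. Zhu and R. Nowak. On regret with multiple best arms. NeurIPS, 2020. arXiv:2006.14785.

## Appendix A: Notations and Known Inequalities

### A.1 Notations

In the lower bounds, $\mu_a$ is the mean of the arm labelled $a$, and the labels are not sorted. The *transcript* consists of the algorithm's internal randomness, its $T$ pulls, the rewards and $a_T$. Its law under unit-variance Gaussian rewards is $\mathbb P_\mu$, and $\mathbb P_0$ corresponds to $\mu=0$. We write $T_a$ and $X_a$ for the final pull count and reward sum of arm $a$.

For a list $P$, let $M_s(P)$ be the average of the $s$ largest true means among its entries.

### A.2 Some Equations and Inequalities

**(F1) Chernoff bound.** If $X$ is binomial or hypergeometric, then $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. The hypergeometric case follows from the comparison of moment generating functions in [8, Theorem 4].

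**(F2) Change of measure** (see [9]). We have

$$\frac{d\mathbb P_\mu}{d\mathbb P_0}=\prod_ae^{\mu_aX_a-\mu_a^2T_a/2},\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P_\mu)=\frac12\sum_a\mu_a^2\,\mathbb E_0T_a.$$

For any laws $Q,P$ and any event $E$, data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$.

**(F3) Average absolute noise.** Suppose $Z_1,\dots,Z_r$ are adapted and $\mathbb E[e^{sZ_l}\mid\text{past}]\le e^{s^2v/2}$ for all real $s$. Then, with probability at least $1-e^{-x}$,

$$\frac1r\sum_l|Z_l|\le\sqrt{2v(1+x/r)}.$$

Indeed, each of the $2^r$ signed averages $r^{-1}\sum_l\pm Z_l$ exceeds this level with probability at most $e^{-r-x}$.

## Appendix B: Proofs of Theoretical Results

The propositions are proved in B.2 and B.3, independently of B.1. Propositions 4.10 and 4.12 together show that the output $a$ of an epoch satisfies

$$\mathbb P(\mu_m-\mu_a>120\epsilon)\le10e^{-k/4}\quad\text{if the weights cover }d=(m,\epsilon,k)\text{ and }S(d)\le n.\tag{5}$$

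### B.1 Proofs of Section 4.2

#### B.1.1 Theorem 4.3

**Part (a).** For $d=(m,\epsilon,k)$ and an integer $u\ge0$, put $\beta=8(u+1)$ and $d^{(u)}=(m,\epsilon/120,\beta k)$. Passing from $d$ to $d^{(u)}$ multiplies the width by at most $\beta$ and the height by at most $120^2\beta$. Since $L_k\ge3$, it multiplies $S$ by at most $120^2\beta(1+\frac13\log_2\beta)^2\le120^2\beta^2$. Hence it multiplies the cost of any family by at most $120^2\beta^2$.

Let $K=48\cdot64\cdot120^2$. To the epoch with $n=2^r$ assign the family

$$\mathcal D_r=\bigcup_{u\ge0}\{d^{(u)}:\tau(d)\le2^{r-u}/K\}.$$

The cost $\Gamma$ is countably subadditive and $\sum_{u\ge0}(u+1)^22^{-u}=12$, so $\Gamma(\mathcal D_r)\le n/4$. By Proposition 4.10 we can choose weights that cover $\mathcal D_r$. Then (5) applies to all its members.

Fix $d$ with $\tau(d)<\infty$, and note that $\tau(d)\ge\Gamma(\{d\})\ge1$. Let $r_0$ be the least integer with $2^{r_0}\ge K\tau(d)$. Then $d^{(u)}\in\mathcal D_{r_0+u}$ for every $u$. The probability that some epoch $r\ge r_0$ returns a mean below $\mu_m-\epsilon$ is therefore at most

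$$\sum_{u\ge0}10e^{-2(u+1)k}\le e^{-k}.$$

Epoch $r_0$ ends by time $86\cdot2^{r_0}\le172K\tau(d)$, which proves (a).

**Part (b).** Proposition 4.13 bounds $\sup_dS(d)$. To bound the area, split $\mathcal D$ into four classes.

1. *Targets with $k>m/4$.* Here $W\ge N/4$, so $H\le384T/N$ by Proposition 4.11(i). Their union has area at most $384T$.
2. *Targets with $k\le m/4$ and $\epsilon\ge1$.* Here $H=1$, so the area is at most $96T$.
3. *Targets with $k\le m/4$, $\epsilon<1$ and $m\le N/8$.* Proposition 4.11(ii) gives area at most $384T$.
4. *Targets with $k\le m/4$, $\epsilon<1$ and $m>N/8$.* Here $W<8k$, and Proposition 4.13 gives $H=\epsilon^{-2}\le10^4T/(k\log_2^2(4k))$. A rectangle that reaches abscissa $x$ has $k\ge k_x:=\max\{6,x/8\}$. The area is thus at most

$$10^4\,T\int_0^\infty\frac{dx}{k_x\log_2^2(4k_x)}=\mathcal O(T).$$

Adding the four areas proves (b). ∎

#### B.1.2 Theorem 4.4

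Consider an epoch with nominal budget $n$, and compute $\lambda$ with $n$ in place of $T$. Put $\bar\epsilon=\epsilon\wedge1$ and $k=c_0E_n(m,\epsilon)$, where $c_0\le1$ is a small universal constant. We claim that the inequality in (5) holds. It is trivial if $k<6$, so assume $k\ge6$ and let $d=(m,\epsilon,k)$.

*Selection cost.* Since $k\le n\epsilon^2$, we have $L_k\le C\ln(e+(n\epsilon^2\wedge N))$. Hence $S(d)\le C^2c_0n\le n$ for small $c_0$.

*Covering.* By (4), $WH\le kN/(m\bar\epsilon^2)$. Therefore

$$y:=\frac n{WH}\ge\frac\lambda{c_0}\ge\frac1{c_0}.$$

In particular $1\le W\le n\wedge N$, so $j=\lceil\log_2W\rceil\le I$. As $2^j<2W$, level $j$ covers $d$ provided that $1/w_j\le y/2$.

Let $x=m\wedge\bar\epsilon^{-1}$. If $k\ge m$, then $W=N$. If $k<m$, then $n/W=y/\bar\epsilon^2$ and $N/W\le m$. In both cases $(n\wedge N)/W\le yx^2$. Also $W\le kN/m\le n\epsilon^2$. The three terms of the default weights now give

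$$\frac1{w_j}\le5\min\Big\{I+1,\ \big(2+\log_2(n\epsilon^2)\big)^2,\ \big(2+\log_2(yx^2)\big)^2\Big\}\le C(\lambda+\ln^2y).$$

The right side is at most $C(c_0y+\ln^2y)$. Since $y\ge1/c_0$, this is at most $y/2$ for small $c_0$. The claim follows.

For $T\ge43$, the last completed epoch has $T/172\le n\le T$. Apply the claim with $\epsilon/120$ and use $E_n(m,\epsilon/120)\ge cE_T(m,\epsilon)$. For $T<43$ we have $E_T\le T$, so the bound is trivial when $c\le1/20$. The final assertion follows from (2) and $E_T(m,\epsilon/2)\ge cE_T(m,\epsilon)$. ∎

#### B.1.3 Corollary 4.5

For $m\le N/2$, let $\tau_\pi(d)$ be the least positive integer from which $\pi$ always meets $d$. Set $\tau_\pi(d)=\infty$ if there is none or if $m>N/2$. Theorem 4.3(b), applied at budget $\lfloor T\rfloor$, gives $\Gamma(\{d:\tau_\pi(d)\le T\})\le CT$. Now apply part (a) to $\tau=C\tau_\pi$. ∎

#### B.1.4 Corollary 4.6

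By (4), the displayed expression has the order of $\Gamma(\{d\})$, so Theorem 4.3(b) gives the lower bound.

Now fix $\epsilon$. Rectangles with $k\le m$ have a common height, and those with $k>m$ have a common width. They therefore form two nested chains, and any family with this accuracy satisfies $\Gamma(\mathcal D)\le3\sup_{d\in\mathcal D}\Gamma(\{d\})$. Apply Theorem 4.3(a) with $\tau(d)=3\Gamma(\{d\})$ for targets of accuracy $\epsilon$, and $\tau=\infty$ otherwise. ∎

#### B.1.5 Corollary 4.7

It suffices to compute $\Gamma(\mathcal D)$. Put $p=m/N$ and

$$\varphi(k)=\frac{pT}{k(1+pL_k^2)},$$

which is continuous and decreasing. A target belongs to $\mathcal D$ exactly when $1\le\epsilon^{-2}\le\varphi(k)$. Thus $k$ ranges over $[6,K]$, where $\varphi(K)=1$. Since $1+L_K^2\le K^2$, we have $K\le pT\le K^3$.

A target with $\epsilon^{-2}=\varphi(k)$ has cost $T$, so $\Gamma(\mathcal D)\ge T$. All selection costs are at most $T$. The rectangles with $k\ge m$ are nested and have total area at most $T$. For $6\le k\le K\wedge m$, the largest rectangle has width $k/p$ and height $\varphi(k)$, and the one at $k=6$ has area at most $T$. Hence

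$$\Gamma(\mathcal D)=\Theta\left(T+T\int_6^{K\wedge m}\frac{dk}{k(1+p\log_2^2(4k))}\right),$$

where the integral is zero if $m\le6$. Substitute $u=\log_2(4k)$ and put $U=\log_2(4(K\wedge m))$. This gives

$$\Gamma(\mathcal D)=\Theta\left(T+T\int_0^U\frac{du}{1+pu^2}\right)=\Theta\big(T\min\{U,p^{-1/2}\}\big).$$

Finally, $K\le pT\le K^3$ implies $U=\Theta(\ln(e(m\wedge pT)))$. ∎

### B.2 Proofs of Section 4.3

#### B.2.1 Proposition 4.10

We begin with a deterministic bound on one elimination step.

**Lemma B.1.** *Let each entry $e$ of a list $P$ have true mean $\mu_e$ and empirical mean $\mu_e+\xi_e$. Let $B$ consist of the $r$ empirically best entries, and $G$ of the $s\le r$ truly best entries. Then*

$$M_s(P)-M_s(B)\le\frac1s\sum_{e\in G}|\xi_e|+\frac1r\sum_{e\in P}|\xi_e|.$$

*Proof.* Let $x=|G\cap B|$. We may assume $x<s$. Let $G'$ consist of the $s-x$ entries of $B\setminus G$ with the smallest $|\xi_e|$. Then

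$$\sum_{G'}|\xi_e|\le\frac{s-x}{r-x}\sum_{B\setminus G}|\xi_e|\le\frac sr\sum_P|\xi_e|.$$

Pair the entries $g\in G\setminus B$ with the entries $g'\in G'$. Since $g'$ was kept and $g$ was not, $\mu_g-\mu_{g'}\le|\xi_g|+|\xi_{g'}|$. Sum over the pairs, and note that $(G\cap B)\cup G'$ consists of $s$ entries of $B$. ∎

*Proof of the proposition.* Let level $j$ cover $d$, and put $s=2^h$ and $\kappa=\max\{1,k/m\}$. Then $s\le k\wedge m\le W\le2^j$, so $h\le j\le I$. Also $k/s\le2\kappa$.

**Step 1: Good arms enter at level $j$.** If $2^{j+1}\ge N$, then $F_j$ contains all of the top $m$ arms. Otherwise $W=kN/m$, and the number of top-$m$ arms in $F_j$ is hypergeometric with mean at least $2k$. By (F1), in either case $M_s(P_j)\ge\mu_m$ with probability at least $1-e^{-k/4}$.

**Step 2: Later levels lose little.** Consider a level $i=j-u\ge h$. Then $t_i\ge(3/2)^u\kappa/\epsilon^2$. Condition on everything that precedes its pulls, and apply (F3) with $x=k+u$, once to the $s$ best entries of $P_i$ and once to all of $P_i$. With probability at least $1-2e^{-k-u}$, both averages of the absolute noise are at most

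$$\sqrt{\frac{2(1+(k+u)/s)}{t_i}}\le\epsilon\rho^u\sqrt{2(3+u)},\qquad\rho=\sqrt{2/3}.$$

Since $|P_i|=4|B_i|$, Lemma B.1 bounds $M_s(P_i)-M_s(B_i)$ by five times this quantity.

**Step 3: Summation.** For $h\le i<j$, the list $P_i$ contains $B_{i+1}$, so $M_s(P_i)\ge M_s(B_{i+1})$. Moreover $M_s(B_h)=b_h$. On the events of Steps 1 and 2, telescoping and Jensen's inequality give

$$\mu_m-b_h\le5\sqrt2\,\epsilon\sum_{u\ge0}\rho^u\sqrt{3+u}\le\frac{5\sqrt2\,\epsilon}{1-\rho}\sqrt{3+\frac\rho{1-\rho}}<110\epsilon.$$

The total failure probability is at most $e^{-k/4}+4e^{-k}\le5e^{-k/4}$.

**Step 4: Existence of weights.** Suppose $A(\mathcal D)\le n/4$. Every $d\in\mathcal D$ then has $1\le W(d)\le n\wedge N$. For $0\le j\le I$, let $v_j$ be the supremum of $H(d)$ over the targets with $\lceil\log_2W(d)\rceil=j$, or $0$ if there are none. The union of the rectangles contains the disjoint strips $(2^{j-2},2^{j-1}]\times(0,v_j)$. Hence $\sum_j2^jv_j\le4A(\mathcal D)\le n$, and the weights $w_j=2^jv_j/n$ cover $\mathcal D$. ∎

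#### B.2.2 Proposition 4.11(i)

We bound the two terms in (4).

Take $g=\lfloor N/m\rfloor\ge2$ disjoint groups of $m$ arms, and let $T_G$ count the pulls in group $G$. The quantities $\mathbb P_0(a_T\in G)+\mathbb E_0T_G/(2T)$ sum to at most $3/2$. Some group therefore satisfies

$$\mathbb P_0(a_T\in G)\le\frac34,\qquad\mathbb E_0T_G\le\frac{3T}g\le\frac{6mT}N.$$

Raise the means in this group to $2\epsilon$. On the resulting instance, $\{a_T\notin G\}$ has probability at most $e^{-k}$. By (F2),

$$12m\epsilon^2T/N\ge k/4-\ln2\ge k/8.$$

Thus $kN/(m\epsilon^2)\le96T$.

It remains to bound $W$. If $T+1>N/4$, then $W\le N\le8T$. Otherwise, raise a uniformly random set of $m$ means from $0$ to $2\epsilon$. Couple this run with the run under $\mathbb P_0$ by using the same noise and internal randomness. The latter run pulls or returns at most $T+1$ arms. If the random set avoids them, the two runs coincide and the algorithm errs. Hence

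$$e^{-k}\ge\prod_{i=0}^T\Big(1-\frac m{N-i}\Big)\ge\exp\Big\{-\frac{8m(T+1)}{3N}\Big\}.$$

Here we used $m/(N-i)\le4m/(3N)\le2/3$ and $1-x\ge e^{-2x}$ on $[0,2/3]$. It follows that $W\le kN/m\le6T$. ∎

#### B.2.3 Proposition 4.11(ii)

For $\theta\in\{2^l:l\in\mathbb Z\}$, define

$$\Lambda_\theta(x,u)=\cosh(\theta x)e^{-\theta^2u/2},\qquad\Phi_\theta=2\,\frac{1-\Lambda_\theta}{1+\Lambda_\theta},\qquad D_\theta=\mathbb E_0\sum_a\Phi_\theta(X_a,T_a).$$

Note that $|\Phi_\theta|\le2$ and $\Phi_\theta(0,0)=0$. The quantity $D_\theta$ plays the role of the number of arms examined at accuracy $\theta$.

**Lemma B.2.** *For every algorithm, $D_\theta\ge0$ and $\sum_\theta D_\theta/\theta^2\le12T$.*

*Proof.* We have $(\partial_u+\frac12\partial_x^2)\Lambda_\theta=0$ and $\partial_x\Lambda_\theta=\theta\tanh(\theta x)\Lambda_\theta$. Therefore

$$\Big(\partial_u+\tfrac12\partial_x^2\Big)\Phi_\theta=4\theta^2\psi_\theta,\qquad\psi_\theta=\tanh^2(\theta x)\frac{\Lambda_\theta^2}{(1+\Lambda_\theta)^3}\ge0.$$

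We claim that $\sum_\theta\psi_\theta(x,u)\le3$ for all $x$ and all $u\ge0$. This is clear for $x=0$. Otherwise put $y=\theta|x|$ and $z=\theta u/(2|x|)$. Then

$$\tfrac12e^{y(1-z)}\le\Lambda_\theta\le e^{y(1-z)},\qquad\frac{\Lambda_\theta^2}{(1+\Lambda_\theta)^3}\le\min\Big\{\frac4{27},\Lambda_\theta,\frac1{\Lambda_\theta}\Big\}.$$

We divide the scales into three groups.

- Scales with $y\le1$ contribute at most $\frac4{27}\sum y^2\le\frac{16}{81}$.
- At most two scales have $z\in(1/2,3/2)$. They contribute at most $\frac8{27}$.
- Every other scale has $y>1$ and $\psi_\theta\le2e^{-y/2}$. These contribute at most $2\sum_{l\ge0}e^{-2^{l-1}}<2.3$.

The three contributions sum to less than $3$, which proves the claim.

Suppose the algorithm pulls an arm whose current reward sum and count are $(x,u)$. Represent the new reward as $\beta_1$, where $\beta$ is a standard Brownian motion. Since $\partial_x\Phi_\theta$ is bounded, Itô's formula shows that the conditional expected change of $\Phi_\theta$ is

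$$4\theta^2\int_0^1\mathbb E\,\psi_\theta(x+\beta_v,u+v)\,dv\ge0.$$

After division by $\theta^2$, these changes sum over $\theta$ to at most $12$. Summing over the $T$ pulls proves the lemma. ∎

*Proof of the proposition.* Fix $d\in\mathcal D$. Let $\theta$ be the power of two in $(\epsilon,2\epsilon]$, and let $q=4m/N\le1/2$. Draw the means independently, equal to $\theta$, $-\theta$ and $0$ with probabilities $q/2$, $q/2$ and $1-q$. Let $\bar{\mathbb P}$ be the joint law of the means and the transcript.

By (F1), fewer than $m$ means equal $\theta$ with probability at most $e^{-m/4}\le e^{-k}$. In all other cases the top $m$ means are tied, and returning an arm of mean $0$ is an error. Hence

$$\bar{\mathbb P}(\mu_{a_T}=0)\le2e^{-k}.$$

On the other hand, (F2) gives

$$\bar{\mathbb P}(\mu_{a_T}=0)=(1-q)\,\mathbb E_0\prod_{a\ne a_T}\big(1+q(\Lambda_\theta(X_a,T_a)-1)\big).$$

For $z>0$ and $q\le1/2$,

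$$\ln(1+q(z-1))\ge\frac{q(z-1)}{1+q(z-1)}\ge\frac{2q(z-1)}{z+1}.$$

The second inequality holds because the difference equals $q(1-2q)(z-1)^2/[(1+q(z-1))(z+1)]$. Since $|\Phi_\theta|\le2$, the logarithm of the product is at least $-q\sum_a\Phi_\theta(X_a,T_a)-2q$. Jensen's inequality now yields

$$2e^{-k}\ge(1-q)e^{-2q-qD_\theta}\ge\frac{e^{-qD_\theta}}{2e}.$$

Thus $qD_\theta\ge k-\ln(4e)\ge k/2$, that is, $W(d)=kN/m\le8D_\theta$. Also $H(d)=\epsilon^{-2}\le4/\theta^2$.

Every rectangle of $\mathcal D$ therefore lies in $(0,8D_\theta]\times(0,4/\theta^2]$ for some $\theta$. The numbers $D_\theta$ depend only on the algorithm, so Lemma B.2 gives $A(\mathcal D)\le32\sum_\theta D_\theta/\theta^2\le384T$. ∎

### B.3 Proofs of Section 4.4

#### B.3.1 Proposition 4.12

Put $e_i=(i+1)\sqrt{2(k+i)/n}$.

**Step 1: Estimated values.** The estimate $\hat b_i$ has mean $b_i$ and averages at least $n/(i+1)^2$ independent rewards. Hence $|\hat b_i-b_i|\le e_i$ for all $i$, except with probability at most $\sum_i2e^{-k-i}\le4e^{-k}$.

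**Step 2: Bisection.** Condition on the outcome of CHOOSE. If $\hat\imath=0$, nothing is lost, so assume $\hat\imath\ge1$. In a given round, let the two halves have values $v,v'$ and estimation errors $\zeta,\zeta'$. The current box has value $(v+v')/2$. The retained half has value at least $(v+v')/2-|Z|$, where $Z=(\zeta-\zeta')/2$.

The variable $Z$ is a signed average of at least $n/\hat\imath$ fresh noise terms. Applying (F3) to the $\hat\imath$ rounds shows that, with probability at least $1-e^{-k}$,

$$\mu_a\ge b_{\hat\imath}-\hat\imath\sqrt{2(\hat\imath+k)/n}\ge b_{\hat\imath}-e_{\hat\imath}.$$

**Step 3: The penalty.** On these events, the definition of $\hat\imath$ gives, for every $h\le I$,

$$\mu_a\ge\hat b_{\hat\imath}-2e_{\hat\imath}\ge b_h-e_h-\mathrm{pen}_h-(2e_{\hat\imath}-\mathrm{pen}_{\hat\imath}).$$

Write $\omega=L_k\sqrt{k/n}$ and consider any level $i\le I$.

- If $2^i\le k$, then $i\le k$. Also $i+1\le L_k$, because $2^i<2N$. Thus $e_i\le2\omega$ and $\mathrm{pen}_i\le4\omega$.
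- If $2^i>k$, then $k+i\le2^{i+1}$. Thus $2e_i\le\mathrm{pen}_i$.

In both cases $2e_i-\mathrm{pen}_i\le4\omega$. For $2^h\le k$ we conclude that $\mu_a\ge b_h-10\omega$. ∎

#### B.3.2 Proposition 4.13

If $k\wedge N<2^{12}$, then $L_k\le14$. Proposition 4.11(i) gives $k/\epsilon^2\le48T$, so $S(d)\le9408T$. We may therefore assume $k\wedge N\ge2^{12}$. Put

$$J=\lfloor\tfrac12\log_2(k\wedge N)\rfloor\ge6,\qquad\gamma=2\epsilon/J,\qquad\ell(u)=\big|\{j\in\{1,\dots,J\}:u>2^{j-J}T\}\big|.$$

**Step 1: Two joint laws.** Let $\nu$ give mass $1/(8J^3)$ to each of $-\gamma,-2\gamma,\dots,-J\gamma$, and the remaining mass to $0$. Under $\bar P$, draw $\mu\sim\nu^{\otimes N}$ and then draw the transcript from $\mathbb P_\mu$.

Under $\bar Q$, draw the transcript first. Its law $Q$ is obtained by letting the $u$-th pull of every arm return an independent $\mathcal N(-\gamma\ell(u),1)$ reward. Call an arm $a$ *special* if $a=a_T$ or $\ell(T_a)\ge1$. Then assign the means as follows:

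- the returned arm gets mean $-J\gamma=-2\epsilon$;
- every other special arm $a$ gets mean $-\gamma\ell(T_a)$;
- the remaining means are drawn independently from $\nu$.

Fewer than $2^{J-1}$ arms have $T_a>2^{1-J}T$, so at most $2^{J-1}\le N/4$ arms are special.

Let $E$ be the event that $\mu_{a_T}=-2\epsilon$ and at least $N/2$ means are zero. Since the target is weakly met, $\bar P(E)\le e^{-k}$. Under $\bar Q$, the expected number of non-special arms with nonzero mean is at most $N/8$. Markov's inequality gives $\bar Q(E)\ge1/2$. By (F2),

$$\mathrm{KL}(\bar Q\|\bar P)\ge k/2-\ln2.\tag{6}$$

**Step 2: Decomposing the divergence.** Let $R$ be the logarithm of the ratio between $\bar Q(\mu\mid\text{transcript})$ and $\nu^{\otimes N}(\mu)$. Only special arms contribute, so

$$R\le2^{J-1}\ln(8J^3).$$

For pull $t$, let $f_t$ be its conditional mean under $Q$. Let $Z_t$ be the reward minus $f_t$, and let $\Delta_t$ be $f_t$ minus the mean that $\mu$ assigns to the pulled arm. Put $Y=\sum_t\Delta_tZ_t$ and $V=\sum_t\Delta_t^2$. Then

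$$\ln\frac{d\bar Q}{d\bar P}=R+Y+V/2.$$

For each *fixed* $\mu$, the sequence $\Delta_t$ is predictable, so $\mathbb E_Qe^{Y-V/2}=1$. Averaging this identity over $\nu^{\otimes N}$ gives $\mathbb E_{\bar Q}e^{Y-V/2-R}\le1$. By Jensen's inequality, $\mathbb E_{\bar Q}Y\le\mathbb E_{\bar Q}[V/2+R]$. Therefore

$$\mathrm{KL}(\bar Q\|\bar P)\le2^J\ln(8J^3)+\mathbb E_{\bar Q}V.\tag{7}$$

**Step 3: Bounding $V$.** Consider a special arm with assigned mean $-\gamma j$. All its pulls have $\ell(u)\le j$. For $1\le r\le j$, at most $2^{j-r+1-J}T$ of them have $\ell(u)=j-r$. Its contribution to $V$ is thus at most

$$\gamma^22^{j-J}T\sum_{r\ge1}r^22^{1-r}=12\gamma^22^{j-J}T.$$

For the returned arm this equals $12\gamma^2T$. For any other special arm it is at most $12\gamma^2T_a$, because $T_a>2^{j-J}T$.

A non-special arm has $f_t=0$ at all its pulls. Given the transcript, its expected contribution is $T_a\int x^2\,d\nu(x)\le\gamma^2T_a$. Summing over all arms,

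$$\mathbb E_{\bar Q}V\le24\gamma^2T=96\epsilon^2T/J^2.$$

**Step 4: Conclusion.** For $J\ge6$ we have $\ln(8J^3)\le2^J/8$, so $2^J\ln(8J^3)\le4^J/8\le k/8$. Combining (6) and (7) gives

$$\frac{96\epsilon^2T}{J^2}\ge\frac{3k}8-\ln2\ge\frac k4.$$

Finally, $L_k\le2J+4\le3J$. Hence $S(d)\le9\cdot384\,T<10^4\,T$. ∎
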